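# A Decidability Criterion for Verifying Clock-Free Visibly Pushdown Systems against Real-Time Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quaas showed that deterministic clock-free visibly one-counter nets cannot be verified algorithmically against one-clock timed automata or Metric Temporal Logic. We ask which individual systems are to blame. We work over finite timed words with non-decreasing timestamps. For every fixed clock-free visibly pushdown system, we prove that each of the two problems is undecidable if, and only if, there are words $u,x,w,y,z$ such that the system accepts $ux^nwy^mz$ whenever $m=n$ and rejects it whenever $m>n$. For deterministic systems, this criterion can be tested in polynomial time. Visibility matters: for deterministic one-counter automata the criterion fails, and no decidable criterion exists. We also determine the Presburger conditions on the total weight of a run under which model checking timed automata with integer weights is decidable.

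## 1. Introduction

Language inclusion is undecidable for timed automata [1]. Over finite timed words, it becomes decidable if the specification is a timed automaton with one clock [14]. The same holds for alternating one-clock timed automata, and hence for Metric Temporal Logic (MTL) [12, 15]. In these results the system has finitely many discrete states.

Quaas [16] studied systems and specifications with unbounded discrete data. She proved that counters without zero tests may be added to a one-clock specification. In the system, a single counter makes both inclusion and MTL model checking undecidable, even if the system is deterministic, has no clocks, and lets the input dictate the counter operations. Known positive results for systems with a stack restrict the other side of the problem: they use event-clock specifications [5], or require a special well-quasi-order on the remaining state space [6].

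The system in Quaas's reduction does very little. It checks that one block of letters is no longer than an earlier block, and ignores everything in between. This suggests a question about single systems rather than classes. *Is this comparison the only source of undecidability? Can one tell, by looking at a system, whether it can be verified against all real-time specifications?*

We answer both questions positively for clock-free visibly pushdown systems. Verification of such a system is undecidable exactly if its language contains a pumped copy of Quaas's comparison, which we call a *counter pattern*. Without a counter pattern, verification is decidable even if the system is synchronized with an arbitrary timed automaton, and even for specifications with counters. The decidable side includes non-regular systems, such as a counter with zero tests whose decrement is ignored at zero. We determine the complexity of the criterion, prove a similar classification for integer weights, and show that no effective classification exists for deterministic one-counter automata.

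The proofs use several earlier ideas. Simulating faulty machines by forward-looking timing constraints is due to [12, 15]. Detecting faults by comparing sizes is the idea of [16], and is related to the budget technique of [13]. The new difficulty is that a fixed system offers no spare letters or events for the simulation. Our decidability proof uses the mirror image of a pumping property of well-structured languages [8], and a version of the regular separability theorem for these languages [7, 11], which we prove with Noetherian topologies [9]. To extract counter patterns, we read a stack and a word in parallel, as in [3], and use a comb decomposition of the kind used for automatic relations [4].

The closest combinatorial result is by Jančar and Šíma [10]. For every non-regular deterministic context-free language they find words such that membership of $ux^nwy^mz$ is equivalent to one of $m=n$, $m<n$, $m\ge n$ and $m\neq n$. Only the first two cases are counter patterns, so their theorem does not locate our border.

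## 2. Visibly Pushdown Systems and Real-Time Specifications

A *timed word* over a finite alphabet $\Sigma$ is a non-empty sequence $(a_1,t_1)\dots(a_n,t_n)$ with $a_i\in\Sigma$ and reals $0\le t_1\le\dots\le t_n$. Its *untiming* is $a_1\dots a_n$. It is *strictly monotonic* if its timestamps are distinct. For $L\subseteq\Sigma^*$, let $T(L)$ be the set of timed words with untiming in $L$. This is the timed language of a clock-free system with language $L$.

Timed automata are as in [1], without silent edges. Guards compare clocks with natural numbers. A *timed counter net* [16] also has finitely many counters over $\mathbb N$, initially zero. Each edge adds a vector to them, and is disabled if a counter would become negative. Acceptance is by location.

MTL formulas are built from letters, $\mathsf{true}$, Boolean connectives and $\mathsf U_I$, where $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. The formula $\varphi\,\mathsf U_I\,\psi$ holds at position $i$ if $\psi$ holds at some $j>i$ with $t_j-t_i\in I$, and $\varphi$ holds strictly between $i$ and $j$. Formulas are evaluated at the first position. We abbreviate
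$$\mathsf X_I\psi=(\neg\mathsf{true})\,\mathsf U_I\,\psi,\qquad \mathsf F_I\psi=\mathsf{true}\,\mathsf U_I\,\psi,\qquad \mathsf G\psi=\psi\wedge\neg\mathsf F_{[0,\infty)}\neg\psi .$$

A *specification* is a one-clock timed automaton, a one-clock timed counter net, an alternating one-clock timed automaton, or an MTL formula. We write $\mathcal L(\cdot)$ for timed languages, and use the following results.

**Fact 2.1.**

1. MTL formulas translate effectively into alternating one-clock timed automata, and these are effectively closed under complement [15].
2. Given a timed automaton $\mathcal A$ and a specification $\mathcal S$, it is decidable whether $\mathcal L(\mathcal A)\subseteq\mathcal L(\mathcal S)$ [14, 15, 16].

In a *visibly pushdown automaton* [2], the alphabet is partitioned into calls, returns and internal letters. A call pushes one symbol. A return pops one symbol, or tests that the stack is empty and leaves it so. An internal letter ignores the stack. Acceptance is by state. These automata can be determinized in exponential time, and their universality problem is EXPTIME-complete [2]. We write configurations as $(q,\alpha)$, with the top of the stack on the left.

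A *one-counter automaton* reads one letter per edge, and each edge increments, decrements, tests for zero, or does nothing. The letter need not determine the operation. It is *deterministic* if it has one initial location and each letter enables at most one edge in each configuration.

For a fixed language $L\subseteq\Sigma^*$ we consider three problems, with all inputs over $\Sigma$.

- $\mathrm{Incl}(L)$: given a one-clock timed automaton $\mathcal B$, is $T(L)\subseteq\mathcal L(\mathcal B)$?
- $\mathrm{MC}(L)$: given an MTL formula $\varphi$, is $T(L)\subseteq\mathcal L(\varphi)$?
- $\mathrm{Ver}(L)$: given a timed automaton $\mathcal A$ and a specification $\mathcal S$, is $T(L)\cap\mathcal L(\mathcal A)\subseteq\mathcal L(\mathcal S)$?

The first two are special cases of the third.

## 3. Main Results

A *counter pattern* of $L$ is a tuple of words $(u,x,w,y,z)$ such that, for all $n\geq0$,
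$$ux^nwy^nz\in L\qquad\text{and}\qquad ux^nwy^mz\notin L\ \text{ for all } m>n .$$
The words $x$ and $y$ are necessarily non-empty.

A *bad sequence* for $L$ is an infinite sequence of pairs of words $(u_i,v_i)$ such that $u_iv_i\in L$ for all $i$, and $u_iv_j\notin L$ for all $i<j$. We call $L$ *Noetherian* if it has no bad sequence. Regular languages are Noetherian by the pigeonhole principle. A counter pattern yields the bad sequence $(ux^iw,\,y^iz)$.

**Theorem 3.1.** *For every visibly pushdown language $L$, the following are equivalent.*

1. *$\mathrm{Incl}(L)$ is decidable.*
2. *$\mathrm{MC}(L)$ is decidable.*
3. *$\mathrm{Ver}(L)$ is decidable.*
4. *$L$ has no counter pattern.*
5. *$L$ is Noetherian.*

*If these conditions fail, all three problems are $\Pi^0_1$-complete.*

**Theorem 3.2.** *The conditions of Theorem 3.1 can be tested in polynomial time if $L$ is given by a deterministic visibly pushdown automaton. For non-deterministic ones, the test is EXPTIME-complete.*

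**Example 3.3.** Take the deterministic visibly one-counter automaton with a single, accepting location and four loops:
$$(a,\text{increment}),\quad(b,\text{decrement}),\quad(b,\text{zero test}),\quad(c,\text{zero test}).$$
It models a server that receives jobs ($a$), works or idles ($b$), and reports that no job is left ($c$). Its language is not regular. A word that can be read from some counter value can also be read from every smaller one. Every infinite sequence of counter values has a non-decreasing pair, so the language is Noetherian and verification is decidable. If we delete the third loop, $(\varepsilon,a,\varepsilon,b,\varepsilon)$ becomes a counter pattern and verification is undecidable.

Two of the implications in Theorem 3.1 hold more generally.

**Theorem 3.4.** *If an arbitrary language $L$ has a counter pattern, then $\mathrm{Incl}(L)$ and $\mathrm{MC}(L)$ are $\Pi_1^0$-hard.*

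This strengthens the corresponding results of [16], where the alphabet depends on the simulated machine and the simulation uses letters that the counter ignores. It applies, for instance, to the fixed language $\{a^nb^m\mid m\le n\}$.

**Theorem 3.5.** *If $L$ is Noetherian and context-free, then $\mathrm{Ver}(L)$ is decidable.*

The case $L=\Sigma^*$ is Fact 2.1(2).

The same methods settle a variant of the energy problem of [16]. For fixed $S\subseteq\mathbb Z^d$, let $\mathrm{Weight}(S)$ be the following problem. Given a timed automaton with edge weights in $\mathbb Z^d$ and an MTL formula $\varphi$, is there a successful run with total weight in $S$ whose timed word satisfies $\varphi$?

**Theorem 3.6.** *Let $S\subseteq\mathbb Z^d$ be Presburger definable. Then $\mathrm{Weight}(S)$ is decidable if, and only if, $\mathbb Z^d\setminus S$ is a finite union of cosets of subgroups of $\mathbb Z^d$.*

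Thus one can ask for a non-zero total weight, but not for a zero or a non-negative one.

Finally, Theorems 3.1 and 3.2 both depend on visibility.

**Theorem 3.7.**

1. *Given a deterministic one-counter automaton with language $L$, it is undecidable whether $\mathrm{MC}(L)$ is decidable. The same holds for $\mathrm{Incl}(L)$.*
2. *Some deterministic one-counter language $L$ has no counter pattern, although $\mathrm{Incl}(L)$ and $\mathrm{MC}(L)$ are undecidable.*

Section 4 proves Theorem 3.4, and Section 5 proves Theorems 3.5 and 3.6. Theorems 3.1 and 3.2 follow in Section 6, and Theorem 3.7 in Section 7.

## 4. Undecidability Result

The reduction may only use words of the form $ux^nwy^mz$. This causes two problems: the letters carry no information, and every event spent on simulating a machine contributes to $n$ or $m$. We treat them in Sections 4.2 and 4.3.

### 4.1. Forward Systems

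A *forward system* $F$ consists of a finite alphabet $\Delta$, a regular language $R\subseteq\Delta^+$, and a partial map $\mathsf{next}:\Delta\to2^\Delta$. A *solution* is a strictly monotonic timed word with untiming in $R$ that satisfies the following condition. For every event $(d,t)$ with $\mathsf{next}(d)$ defined, there is an event $(d',t+1)$ with $d'\in\mathsf{next}(d)$, called its *copy*. Let $U(F)$ be the set of untimings of solutions.

In our applications, $\Delta$ is divided into *heads* and *tokens*. Every word of $R$ starts with a head and ends with the only occurrence of the head $\dashv$. For every other head, $\mathsf{next}$ is the set of all heads, and $\mathsf{next}(\dashv)$ is undefined. A *row* is a head together with the tokens before the next head.

**Lemma 4.1.** *In a solution of such a system, the copy of a token lies in the next row. Distinct tokens have distinct copies.*

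*Proof.* Let the heads occur at times $t_1<\dots<t_k$. Copying gives a strictly increasing map from $\{1,\dots,k-1\}$ to $\{2,\dots,k\}$. It must be $i\mapsto i+1$, so $t_{i+1}=t_i+1$. This gives the first claim. The second follows from strict monotonicity. ∎

### 4.2. Encoding Letters by Timestamps

**Lemma 4.2.** *Given a forward system $F$, one can compute $N\geq 1$ with the following property. For every morphism $h:\Delta^*\to\Sigma^*$ with $|h(d)|\ge N$ for all $d\in\Delta$, one can construct an MTL formula $\varphi$ and a one-clock timed automaton $\mathcal B$ such that, for all $L\subseteq\Sigma^*$,*
$$T(L)\subseteq\mathcal L(\varphi)\iff T(L)\subseteq\mathcal L(\mathcal B)\iff L\cap h(U(F))=\emptyset .$$

*Proof.* Replace the letters of $\Delta$ by the transitions of a finite automaton for $R$, and lift $\mathsf{next}$ and $h$ along the labels. We may thus assume that $R$ is given by its permitted first letters, last letters and pairs of consecutive letters. Put $N=4|\Delta|$ for this new alphabet.

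Split each $h(d)$ as $c(d)\,l(d)$ so that all $2|\Delta|$ parts are non-empty and have different lengths. This can be done greedily: each word has at least $4|\Delta|-1$ splitting points, and at most $4(|\Delta|-1)+1$ are excluded.

A *burst* of a timed word is a maximal factor with a constant timestamp. Call a timed word *well-formed* if its bursts spell
$$c(d_1),\ l(d_1),\ \dots,\ c(d_n),\ l(d_n)\qquad\text{with } d_1\dots d_n\in R .$$
Its *decoding* is $(d_1,t_1)\dots(d_n,t_n)$, where $t_i$ is the time of the burst $c(d_i)$. Let $W$ be the set of well-formed words whose decoding is a solution. By density of time, every solution is a decoding. So the untimings of $W$ form exactly $h(U(F))$, and it suffices to define the complement of $W$ in both formalisms.

*The formula.* Write $\mathsf Y$ for $\mathsf X_{(0,\infty)}$. For a word $s=a_1\dots a_k$ let
$$\langle s\rangle\psi=a_1\wedge\mathsf X_{[0,0]}\bigl(a_2\wedge\dots\mathsf X_{[0,0]}(a_k\wedge\neg\mathsf X_{[0,0]}\mathsf{true}\wedge\psi)\dots\bigr).$$
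This says that the rest of the current burst spells $s$, and that $\psi$ holds at its end. Put
$$P_d=\mathsf Y\langle l(d)\rangle\mathsf{true},\qquad C_d=\langle c(d)\rangle P_d .$$
Let $\psi_d$ be the disjunction of $\mathsf YC_{d'}$ over all $d'$ that may follow $d$, with the further disjunct $\neg\mathsf Y\mathsf{true}$ if $d$ may be last. Well-formedness is expressed by
$$\Bigl(\bigvee_{d\text{ may be first}}C_d\Bigr)\ \wedge\ \mathsf G\bigwedge_d\bigl(P_d\to\mathsf Y\langle l(d)\rangle\psi_d\bigr).$$
In a well-formed word, $P_d$ holds exactly at the last positions of the bursts $c(d)$. So the decoding is a solution exactly if
$$\mathsf G\bigwedge_{d\in\mathrm{dom}(\mathsf{next})}\Bigl(P_d\to\mathsf F_{[1,1]}\bigvee_{d'\in\mathsf{next}(d)}P_{d'}\Bigr)$$
holds. Let $\varphi$ be the negated conjunction of these two formulas.

*The automaton.* An automaton that resets its clock $\kappa$ at every letter sees the boundaries of bursts through the guards $\kappa=0$ and $\kappa>0$. So one component of $\mathcal B$ can accept the words that are not well-formed.

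A second component starts in the same way. When a burst $c(d)$ with $\mathsf{next}(d)$ defined has just ended, it may decide never to reset again, so that $\kappa$ measures the time since that burst. It then records the letters read with $\kappa=1$, up to length $1+\max_{d'}|c(d')|$. At the end of the word, it accepts unless the record is $c(d')$ for some $d'\in\mathsf{next}(d)$. Among the well-formed words, it accepts exactly those outside $W$. ∎

### 4.3. Encoding Computations by Triangles

A *two-counter machine* $\mathcal M$ has transitions $(p,\mathit{op},p')$ with $\mathit{op}\in\{\mathit{inc}_i,\mathit{dec}_i,\mathit{zero}_i\mid i=1,2\}$. It *halts* if it has a computation from $(p_0,0,0)$ to $(p_h,0,0)$. Halting is $\Sigma^0_1$-complete. We may assume that $p_0\neq p_h$, that no transition enters $p_0$, and that there is a loop $(p_h,\mathit{zero}_1,p_h)$.

We represent counters by tokens $[i,j]$ with $i,j\in\{0,1,2\}$. Here $i$ is the present *colour* of the token, and $j$ is the colour of its copy. Tokens of colours $1$ and $2$ make up the counters, and those of colour $0$ are spare. A word of such tokens *fits* a transition if:

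- for $\mathit{inc}_i$, it has exactly one token $[0,i]$, and all others have the form $[k,k]$;
- for $\mathit{dec}_i$, it has exactly one token $[i,0]$, and all others have the form $[k,k]$;
- for $\mathit{zero}_i$, all its tokens have the form $[k,k]$ with $k\ne i$.

In the next construction, rows first grow by at least one token at a time, and then shrink by at most one token at a time. The second part is therefore never shorter than the first, and we run the machine inside it.

**Lemma 4.3.** *From $\mathcal M$ one can construct a forward system $F$ over $\Delta_1\uplus\Delta_2$ with $U(F)\subseteq\Delta_1^+\Delta_2^+$ such that:*

1. *every word of $U(F)$ has at least as many letters from $\Delta_2$ as from $\Delta_1$;*
2. *some word of $U(F)$ has equally many if, and only if, $\mathcal M$ halts.*

*Proof.* The alphabet $\Delta_1$ has heads $\vdash,\sharp$ and tokens $\circ,\bullet$. The heads of $\Delta_2$ are $\dashv$ and the transitions of $\mathcal M$. Its tokens are the $[i,j]$ and a further token $\dagger$ of colour $0$. The language $R$ consists of the words in
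$$\vdash\ (\sharp\,\circ^*\bullet)^+\ \tau_1B_1\ \dots\ \tau_\ell B_\ell\ \dashv$$
where $\tau_1\dots\tau_\ell$ is a path from $p_0$ to $p_h$, each $B_s$ results from inserting one $\dagger$ into a word that fits $\tau_s$, and all tokens of $B_1$ have colour $0$.

The copy of $\circ$ or $\bullet$ must be $\circ$ or a token of colour $0$. The copy of $[i,j]$ must be a token of colour $j$. The token $\dagger$ needs no copy.

Consider a solution, and let $n$ be the number of tokens in its last $\sharp$-row. By Lemma 4.1, and since $\bullet$ is never a copy, the sizes of the $\sharp$-rows increase strictly. So the number of letters from $\Delta_1$ is at most
$$\sigma(n)=1+\sum_{i=1}^n(i+1).$$
Let $b_s=|B_s|$ and $b_{\ell+1}=0$. Lemma 4.1 gives $b_1\ge n$ and $b_{s+1}\ge b_s-1$. Hence each of $n,\dots,1$ occurs among the $b_s$, and there are at least $\sigma(n)$ letters from $\Delta_2$. This proves (1).

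If equality holds, then $b_1,\dots,b_\ell$ is a permutation of $1,\dots,n$, and the inequalities force $b_s=n+1-s$. So every token of $B_{s+1}$ is a copy of a token of $B_s$. By induction, $\tau_1\dots\tau_\ell$ can be executed from $(p_0,0,0)$, and the number of tokens of colour $i\in\{1,2\}$ in $B_s$ is the value of counter $i$ before step $s$. Since $B_\ell=\dagger$, both counters end at zero. Thus $\mathcal M$ halts.

Conversely, let $\mathcal M$ halt in $k$ steps. Extend the computation to $n=2k$ steps with the loop at $p_h$. Put the heads at consecutive integer times, and give the $i$-th $\sharp$-row, for $1\le i\le n$, tokens at offsets $\frac1{n+1},\dots,\frac i{n+1}$. In the second part, every copy keeps its offset and no token is added. At each step we recolour a token if the transition requires it, and mark another spare token as $\dagger$.

There are enough spare tokens. Before a step $s\le k$ there are at least $k+1$ tokens, of which at most $k-1$ are in use. After step $k$, all tokens are spare. The resulting solution has $\sigma(n)$ letters from each of $\Delta_1$ and $\Delta_2$. ∎

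### 4.4. The Reduction

*Proof of Theorem 3.4.* Let $(u,x,w,y,z)$ be a counter pattern of $L$. Given $\mathcal M$, take $F$ from Lemma 4.3 and $N$ from Lemma 4.2. Let $h$ map letters of $\Delta_1$ to $x^N$ and letters of $\Delta_2$ to $y^N$, except that
$$h(\vdash)=ux^N,\qquad h(\tau)=wy^N\ \text{ for transitions $\tau$ leaving }p_0,\qquad h(\dashv)=y^Nz .$$
A word of $U(F)$ with $n_1$ letters from $\Delta_1$ and $n_2$ letters from $\Delta_2$ is mapped to $ux^{Nn_1}wy^{Nn_2}z$. Since $n_1\le n_2$, this word is in $L$ exactly if $n_1=n_2$. So $L\cap h(U(F))=\emptyset$ exactly if $\mathcal M$ does not halt. Lemma 4.2 completes the reduction. ∎

## 5. Decidability Result

The configurations of a system with a Noetherian language need not be well-quasi-ordered by language inclusion (see Section 6.1). We therefore do not build a product of system and specification. We show that the potential counterexamples also form a Noetherian language, and separate the two languages by a regular one.

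### 5.1. The Language of Counterexamples

Let $\mathcal A$ be a timed automaton with edge set $E$, and let $\mathcal S$ be a specification. Let $K(\mathcal A,\mathcal S)\subseteq E^+$ be the set of edge sequences of successful runs whose timed word is not in $\mathcal L(\mathcal S)$. The next lemma recasts the well-quasi-order arguments of [14, 15, 16].

**Lemma 5.1.** *$K(\mathcal A,\mathcal S)$ is Noetherian.*

*Proof.* Let $u_iv_i\in K(\mathcal A,\mathcal S)$ for all $i\geq1$. We need $i<j$ with $u_iv_j\in K(\mathcal A,\mathcal S)$. This is clear if two of the $u_i$ are empty, so we may assume that none is. For each $i$ choose a witnessing run and cut it after $u_i$.

A *continuation* is a possibly empty timed word whose timestamps are measured from the cut. We associate with the $i$-th cut a finite set $C_i$ of states $(q,\eta,\vec n)$, each consisting of a location, a clock value and a counter vector.

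- If $\mathcal S$ is a one-clock timed counter net, possibly without counters, then $C_i$ is the set of all its states reachable on the timed prefix. A continuation is *good* for a state if it is not accepted from that state.
- Otherwise, take an alternating one-clock automaton for the complement of $\mathcal L(\mathcal S)$, and an accepting run of it on the whole timed word. Let $C_i$ be the set of states of this run at the cut, with vectors of dimension zero. A continuation is *good* for a state if it is accepted from that state.

In both cases, the $i$-th continuation is good for all of $C_i$. Any continuation that is good for all of $C_i$ extends the $i$-th prefix to a word outside $\mathcal L(\mathcal S)$.

Goodness is preserved when $\vec n$ decreases. It depends on $\eta$ and on the timestamps only through the guards satisfied by the numbers $\eta+t$ and $t-t'$, where $t'\le t$ are timestamps of the continuation.

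Let $c$ be the largest constant in these automata. Add to $C_i$ a triple $(\kappa,\eta,\vec0)$ for each clock $\kappa$ of $\mathcal A$, where $\eta$ is its value at the cut. The *type* of $(q,\eta,\vec n)$ is $(q,\min(\lfloor\eta\rfloor,c+1))$.

Let $f_1<\dots<f_r$ be the positive fractional parts of clock values in $C_i$, and put $f_0=0$. Let $Y_k$ list the types and vectors of the triples with fractional part $f_k$. Describe the cut by the location of $\mathcal A$, the list $Y_0$, and the word $Y_1\dots Y_r$.

By Dickson's lemma and two applications of Higman's lemma, there are $i<j$ with the same location of $\mathcal A$ and a map $C_i\to C_j$ with the following properties. It preserves types, it does not decrease vectors, and it induces a strictly increasing map $f\mapsto f'$ on fractional parts that fixes $0$. In particular, it sends each clock of $\mathcal A$ to itself.

Choose an increasing bijection $\theta:\mathbb R\to\mathbb R$ with $\theta(0)=0$, with $\theta(t+1)=\theta(t)+1$ for all $t$, and with $\theta(-f')=-f$ for all these fractional parts. Then $t-t'$ and $\theta(t)-\theta(t')$ compare in the same way with every integer.

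Suppose that a triple with clock value $\eta$ is mapped to one with value $\eta'$. Either both values exceed $c$, or $\theta(-\eta')=-\eta$. In both cases $\eta+\theta(t)$ and $\eta'+t$ satisfy the same guards for all $t\ge0$.

Now apply $\theta$ to the timestamps of the $j$-th continuation. From the $i$-th cut, $\mathcal A$ can read the result along the edges $v_j$, and the result is good for all states originally in $C_i$. Hence $u_iv_j\in K(\mathcal A,\mathcal S)$. ∎

### 5.2. Proof of Theorem 3.5

For languages of well-structured transition systems, the following statement was proved in [7, 11].

**Lemma 5.2.** *If $D,K\subseteq E^*$ are disjoint Noetherian languages, then some regular language $R$ satisfies $D\subseteq R$ and $R\cap K=\emptyset$.*

*Proof.* Equip $E^*$ with the topology generated by all quotients $u^{-1}D$ and $u^{-1}K$, where $u^{-1}D=\{v\mid uv\in D\}$.

Suppose that some set has a cover by quotients with no finite subcover. Then we can successively pick words $v_j$ and quotients $O_j$ with $v_j\in O_j\setminus\bigcup_{i<j}O_i$. Infinitely many $O_j$ are quotients of the same language, and they give a bad sequence for it. This is impossible.

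By Alexander's subbase theorem, every subset of $E^*$ is therefore compact. So the space is Noetherian, and is a finite union of irreducible closed sets $X_1,\dots,X_n$ (see [9]). Here a non-empty set is *irreducible* if any two open sets that meet it have a common point in it.

For $e\in E$, the map $v\mapsto ev$ is continuous, since the preimage of $u^{-1}D$ is $(ue)^{-1}D$, and likewise for $K$. So $eX_i$ is irreducible, and hence lies in one of the finitely many closed sets, say $X_{g(e,i)}$.

Choose $\pi(\varepsilon)$ with $\varepsilon\in X_{\pi(\varepsilon)}$, and put $\pi(ev)=g(e,\pi(v))$. Then $v\in X_{\pi(v)}$ for all $v$, and a finite automaton reading from right to left computes $\pi$. Thus
$$R=\{v\mid X_{\pi(v)}\cap D\ne\emptyset\}$$
is regular and contains $D$. If $v\in R\cap K$, then $X_{\pi(v)}$ meets the disjoint open sets $D$ and $K$, contradicting irreducibility. ∎

**Lemma 5.3.** *Given $\mathcal A$, $\mathcal S$, and a procedure deciding $D\subseteq R$ for regular $R$, where $D\subseteq E^*$, non-emptiness of $D\cap K(\mathcal A,\mathcal S)$ is semi-decidable. It is decidable if $D$ is Noetherian.*

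*Proof.* Write $K=K(\mathcal A,\mathcal S)$. For regular $R\subseteq E^*$, we can decide $R\cap K=\emptyset$ by applying Fact 2.1(2) to the product of $\mathcal A$ with a finite automaton for $R$. In particular, membership in $K$ is decidable. So is membership in $D$, by testing $D\subseteq E^*\setminus\{v\}$. We can thus search for a word in $D\cap K$.

In parallel, search for a regular $R$ with $D\subseteq R$ and $R\cap K=\emptyset$. If $D$ is Noetherian, exactly one search succeeds, by Lemmas 5.1 and 5.2. ∎

*Proof of Theorem 3.5.* Let $D$ be the set of edge sequences of $\mathcal A$ whose label is in $L$. It is effectively context-free, so $D\subseteq R$ is decidable. It is Noetherian, because the labels of a bad sequence for $D$ would form one for $L$. The instance of $\mathrm{Ver}(L)$ is positive exactly if $D\cap K(\mathcal A,\mathcal S)=\emptyset$. Apply Lemma 5.3. ∎

The same argument shows that $\mathrm{Ver}(L)$ is in $\Pi^0_1$ for every context-free $L$.

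### 5.3. Timed Automata with Integer Weights

*Proof of Theorem 3.6.* Put $C=\mathbb Z^d\setminus S$.

Suppose that $C$ is a finite union of cosets. Given $\mathcal A$ and $\varphi$, let $D\subseteq E^*$ be the set of sequences with total weight in $S$. The question is whether $D$ meets $K(\mathcal A,\neg\varphi)$. Inclusion of $D$ in a regular language is decidable by Parikh's theorem and Presburger arithmetic. By Lemma 5.3, it remains to show that $D$ is Noetherian.

Let $a_i$ and $b_i$ be the weights of $u_i$ and $v_i$ in a bad sequence. By Ramsey's theorem there are $i<j<k$ such that $a_i+b_j$, $a_i+b_k$ and $a_j+b_k$ lie in a single coset contained in $C$. This coset then contains
$$(a_i+b_j)-(a_i+b_k)+(a_j+b_k)=a_j+b_j ,$$
which contradicts $u_jv_j\in D$.

Now suppose that $C$ is not a finite union of cosets. It is a finite union of linear sets $b+\mathbb Np_1+\dots+\mathbb Np_k$. For one of them, the coset $b+\mathbb Zp_1+\dots+\mathbb Zp_k$ must contain some $s\in S$. For a large enough multiple $g$ of $p_1+\dots+p_k$, we have $s+mg\in C$ for all $m\ge1$.

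Take the clock-free automaton with one location and one letter for each unit vector and for its negative. Let $L$ be the set of words with weight in $S$. Words $u,x,y$ of weights $s,-g,g$ give the counter pattern $(u,x,\varepsilon,y,\varepsilon)$. So $\mathrm{MC}(L)$ is undecidable by Theorem 3.4, and its complement reduces to $\mathrm{Weight}(S)$ by negating the formula. ∎

## 6. The Criterion for Visibly Pushdown Automata

Fix a complete deterministic visibly pushdown automaton for $L$, with states $Q$ and stack alphabet $\Gamma$. We show that every bad sequence can be replaced by a periodic one.

A word is *well-matched* if it has no unmatched call or return. A *descent* is a well-matched word followed by a return. Every word $v$ factors uniquely into $\|v\|$ descents followed by a *tail*, that is, a word without unmatched returns.

A descent removes the top stack symbol if there is one. The state it reaches depends only on the starting state and on that symbol, or its absence. Whether a tail is accepted depends only on the starting state.

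Write $s\overset{\beta}{\leadsto}s'$ if some tail leads from $(s,\varepsilon)$ to $(s',\beta)$. The same tail then leads from $(s,\alpha)$ to $(s',\beta\alpha)$ for every $\alpha$. Cutting a run at the last moment when the stack has height $|\alpha|$ gives two facts:

- $s\overset{\beta\alpha}{\leadsto}s''$ holds exactly if $s\overset{\alpha}{\leadsto}s'\overset{\beta}{\leadsto}s''$ for some $s'$;
- $(p,\beta\alpha)$ is reachable exactly if some $(s,\alpha)$ with $s\overset{\beta}{\leadsto}p$ is reachable.

### 6.1. Proof of Theorem 3.1

A *witness* consists of states $s,q,r$, stack words $\beta,\delta$, a product of descents $y$, and a word $z$, such that $\|y\|=|\beta|\ge\max(|\delta|,\|z\|)$ and:

- **(W1)** $(s,\delta)$ is reachable, $s\overset{\beta}{\leadsto}s$, and $s\overset{\varepsilon}{\leadsto}q$;
- **(W2)** $y$ leads from $(q,\beta)$ to $(q,\varepsilon)$, from $(q,\delta)$ to $(r,\varepsilon)$, and from $(r,\varepsilon)$ to $(r,\varepsilon)$;
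- **(W3)** $z$ is accepted from $(q,\delta)$ and rejected from $(r,\varepsilon)$.

**Lemma 6.1.** *If there is a witness, then $L$ has a counter pattern.*

*Proof.* Let the words $u,x,w$ realize the three statements of (W1). Then $ux^nw$ leads to $(q,\beta^n\delta)$. Since $\|y\|=|\beta|$, reading $y^n$ leads on to $(q,\delta)$. Any positive number of further copies of $y$ leads to $(r,\varepsilon)$. Now use (W3). ∎

**Lemma 6.2.** *If $L$ is not Noetherian, then there is a witness.*

*Proof.* Let $(u_i,v_i)$ be a bad sequence. Its infinite subsequences are bad as well, so we may assume that $u_i$ leads to $(p,\alpha_i)$ with $p$ independent of $i$.

*Step 1: aligning stacks and words.* Call two descents equivalent if they induce the same map $Q\times(\Gamma\cup\{\varepsilon\})\to Q$. Call two tails equivalent if they are accepted from the same states. There are finitely many classes. In each $v_i$, replace every descent and the tail by a fixed representative. This does not change the configurations from which $v_i$ is accepted.

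For $i<j$, the word $v_j$ is accepted from $(p,\alpha_j)$ but not from $(p,\alpha_i)$, whereas $v_i$ is accepted from $(p,\alpha_i)$. So the $\alpha_i$ are pairwise distinct, and so are the $v_i$. Hence $|\alpha_i|$ and $\|v_i\|$ tend to infinity.

By compactness, we may assume that the $\alpha_i$ converge to an infinite word over $\Gamma$, and the $v_i$ to an infinite sequence of descents. Thinning out again, we obtain $0=n_0<n_1<\cdots$ such that $\alpha_i$ and $v_i$ agree with their limits on the first $n_i$ symbols and descents respectively, and $n_{i+1}>\max(|\alpha_i|,\|v_i\|)$. Cutting the limits at the positions $n_i$ gives
$$\alpha_i=\beta_1\dots\beta_i\,\delta_i,\qquad v_i=y_1\dots y_i\,z_i,$$
where $\|y_i\|=|\beta_i|$ and $|\delta_i|,\|z_i\|<|\beta_{i+1}|$. Passing to a further subsequence preserves this form, with consecutive blocks merged.

*Step 2: making the blocks uniform.* Colour each pair $i<j$ by four items:

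- the relation $\overset{\beta_{i+1}\dots\beta_j}{\leadsto}$;
- the map $Q\to Q$ induced by $y_{i+1}\dots y_j$ on the empty stack;
- the state reached from $(p,\beta_1\dots\beta_i)$ by $y_1\dots y_i$;
- the set of states from which $z_i$ is accepted on the empty stack.

By Ramsey's theorem, we may assume that all pairs have the same colour $(\rho,e,q,Z)$. Then $\rho\circ\rho=\rho$ and $e\circ e=e$. Moreover, $y_1$ leads from $(p,\beta_1)$ to $(q,\varepsilon)$, and $y_i$ leads from $(q,\beta_i)$ to $(q,\varepsilon)$ for $i\ge2$.

*Step 3: the witness.* Since $\|y_3\|>|\delta_2|$, the word $y_3$ leads from $(q,\delta_2)$ to some $(r_0,\varepsilon)$. Put $r=e(r_0)$, so that $e(r)=r$.

From $(p,\alpha_2)$, the word $v_2$ is accepted and $v_4$ is rejected. So from $(q,\delta_2)$, the word $z_2$ is accepted and $y_3y_4z_4$ is rejected. The latter means that $z_4$ is rejected from $(r,\varepsilon)$, that is, $r\notin Z$. Hence $z_2$ is rejected from $(r,\varepsilon)$ too. It follows that
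$$\beta=\beta_3^3,\qquad\delta=\beta_3\delta_2,\qquad y=y_3^3,\qquad z=y_3z_2$$
satisfy (W2), (W3) and the length conditions.

It remains to find $s$. As $(p,\beta_1\beta_2\delta_2)$ is reachable, there are $s_0,s_1$ such that $(s_0,\delta_2)$ is reachable, $s_0\,\rho\,s_1$, and $s_1\overset{\beta_1}{\leadsto}p$. Since $\rho=\rho^{|Q|+2}$, some $\rho$-path from $s_0$ to $s_1$ repeats an inner state $s$. By idempotence, $s_0\,\rho\,s$, $s\,\rho\,s$ and $s\,\rho\,s_1$.

Now $\rho$ is also the relation $\overset{\beta_3}{\leadsto}$. So $(s,\delta)$ is reachable, $s\overset{\beta}{\leadsto}s$, and $s\overset{\beta_1\beta_3}{\leadsto}p$. Appending $y_1y_3$ to a tail that realizes the last relation gives a well-matched word leading from $s$ to $q$. This proves (W1). ∎

*Proof of Theorem 3.1.* Condition (3) implies (1) and (2). Each of these implies (4) by Theorem 3.4. Lemmas 6.1 and 6.2 show that (4) implies (5), and Theorem 3.5 shows that (5) implies (3). If (4) fails, Theorem 3.4 gives $\Pi^0_1$-hardness. Membership in $\Pi^0_1$ was noted in Section 5.2. ∎

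We can also let the stack describe a property rather than a system.

**Corollary 6.3.** *Let $M$ be a visibly pushdown language whose words have no unmatched returns. Given a timed automaton $\mathcal A$ and an MTL formula $\varphi$, it is decidable whether $\mathcal L(\mathcal A)\cap\mathcal L(\varphi)\subseteq T(M)$.*

*Proof.* Let $L$ be the complement of $M$. A witness for $L$ would give a word $uwyyz\in M$ in which the second $y$ is read on the empty stack. This word has an unmatched return, so there is no witness. Hence $\mathrm{Ver}(L)$ is decidable, and we apply it to $\mathcal A$ and $\neg\varphi$. ∎

For example, let $M$ be a Dyck language with an opening bracket $a$. The quotients of its complement by $a,a^2,a^3,\dots$ are pairwise incomparable, although this complement is Noetherian.

### 6.2. Proof of Theorem 3.2

By Lemmas 6.1 and 6.2, it suffices to search for a witness. Try all $s,q,r$ with $s\overset{\varepsilon}{\leadsto}q$. We guess $\beta$ and $\delta$ symbol by symbol from the top, and in parallel guess $y$ and $z$ descent by descent. Two flags record whether $\delta$ and the descents of $z$ have ended. We also store seven states:

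- states $a$ and $b$ with $a\overset{\beta'}{\leadsto}s$ and $b\overset{\delta'}{\leadsto}s$, where $\beta'$ and $\delta'$ are the prefixes guessed so far;
- the current states $p_1,p_2,p_3$ of the three runs in (W2);
- the current states $p_4,p_5$ of the two runs in (W3).

We start from $(a,b,p_1,\dots,p_5)=(s,s,q,q,r,q,r)$. A step guesses the next symbol $\gamma$ of $\beta$, and replaces $a$ by some $a'$ with $a'\overset{\gamma}{\leadsto}a$. Unless $\delta$ has ended, it does the same for $\delta$ and $b$. It advances $p_1,p_2,p_3$ by one common descent. Unless the descents of $z$ have ended, it advances $p_4,p_5$ by another common descent. Here $p_1$ uses the symbol of $\beta$, the states $p_2,p_4$ use the symbol of $\delta$ or the empty stack, and $p_3,p_5$ use the empty stack.

We succeed if $a=s$, the configuration $(b,\varepsilon)$ is reachable, $(p_1,p_2,p_3)=(q,r,r)$, and some tail is accepted from $p_4$ and rejected from $p_5$. By the two facts about $\leadsto$, success is possible exactly if a witness exists.

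This is reachability in a graph with $O(|Q|^7)$ vertices. Its edges and targets are obtained from the well-matched reachability relations of products of at most three copies of the automaton. The usual summary construction computes these in polynomial time. For non-deterministic automata, determinization then gives an EXPTIME algorithm.

For hardness, let $H\subseteq\Sigma^*$ be given by a visibly pushdown automaton. With a new internal letter $\#$, call $a$ and return $b$, put
$$L=H\,\#\,\{a,b\}^*\ \cup\ \Sigma^*\#\,\{a^nb^n\mid n\ge0\}.$$
If $H=\Sigma^*$, then $L$ is regular and has no counter pattern. If $v\in\Sigma^*\setminus H$, then $(v\#,a,\varepsilon,b,\varepsilon)$ is a counter pattern. So universality reduces to our test. ∎

## 7. Deterministic One-Counter Automata

We now prove Theorem 3.7. Deterministic one-counter languages are effectively closed under complement, by adding a sink and exchanging accepting and rejecting locations. In both parts we describe the complement $M$ of $L$.

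### 7.1. There Is No Decidable Criterion

Let $\mathcal M$ be a two-counter machine. A *round* is a word ${-}{-}{+}\,\tau_1\dots\tau_\ell\,\#$, where $\tau_1\dots\tau_\ell$ is a path of $\mathcal M$ from $p_0$ to $p_h$. It is *$i$-correct* if its operations on counter $i$ can be executed from the value $0$ and end in $0$. So $\mathcal M$ halts exactly if some round is both $1$-correct and $2$-correct.

The automaton for $M$ reads $a^n$, then any number of rounds, and then $\star$. Each $a$ increments the counter, and $\star$ is a zero test leading to acceptance. A round is processed as follows.

- The first $-$ decrements. If the counter is zero, it selects mode $1$ instead.
- If no mode is selected, the second $-$ decrements. If the counter is zero, it selects mode $2$ instead.
- If there is still no mode, $+$ increments, and the rest of the round leaves the counter unchanged.
- In mode $i$, the automaton executes the operations of the path on counter $i$. It tests for zero at $\#$, and then forgets the mode.

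A round thus acts on counter values as a partial map. It sends $c\ge2$ to $c-1$. It sends $1$ to $0$ if it is $2$-correct, and $0$ to $0$ if it is $1$-correct. Otherwise it is undefined.

If $\mathcal M$ halts, let $y$ be a round that is correct for both counters. Then $a^{n+1}y^m\star\in M$ exactly if $m>n$. So $(a,a,\varepsilon,y,\star)$ is a counter pattern of $L$, and both problems are undecidable by Theorem 3.4.

If $\mathcal M$ does not halt, every round acts injectively. So does the remainder of a round from any inner location, since it acts as a partial translation. Because of the final zero test, each word is accepted from at most one reachable configuration per location.

Suppose that $(u_i,v_i)$ is a bad sequence for $L$. For $i<j$, the automaton for $M$ accepts $v_j$ after $u_i$ but not after $u_j$. So the $u_i$ lead to pairwise distinct configurations, and $v_j$ is accepted from $j-1$ of them. For large $j$ this is impossible. Hence $L$ is Noetherian, and both problems are decidable by Theorem 3.5. This proves part (1). ∎

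### 7.2. Undecidability without a Counter Pattern

Let $M\subseteq\{a,b,e\}^*$ consist of the words that, after deleting all $e$, have the form $a^{n_1}b\dots a^{n_k}b$ and satisfy the following condition. With $r_0=0$ and $r_i=\max(n_i-r_{i-1}-1,\,0)$, we have
$$r_{i-1}\le n_i\quad(1\le i\le k)\qquad\text{and}\qquad r_k=0 .$$
A deterministic one-counter automaton checks this. In each block of $a$'s it counts down to zero, skips one further $a$, and counts the remaining ones. It rejects if the block ends before the countdown does.

*The complement $L$ has no counter pattern.* Suppose that $(u,x,w,y,z)$ is one. Deleting $e$ preserves this, so assume that $e$ does not occur. Every word of $M$ satisfies
$$n_i\le r_{i-1}+1+r_i\le n_{i-1}+1+n_{i+1},$$
where $n_0=n_{k+1}=0$. So in a family of words of $M$, a single block cannot grow while all others stay bounded.

Applied to the words $uwy^mz$ with $m\geq1$, this shows that $y$ contains $b$. Applied next to the words $ux^nwy^{n+1}z$, it shows that $x$ contains $b$. Then the blocks, and hence the counter, are bounded on $ux^*wy^*z$. So $L$ agrees on this set with a regular language. That language would have a counter pattern, which is impossible.

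*Both problems are undecidable.* Given a two-counter machine $\mathcal M$, we modify the forward system of Lemma 4.3. Let $R$ consist of the words in
$$\vdash\ \circ^*\,\dagger\,\dagger\ \ \tau_1B_1\dots\tau_\ell B_\ell\ \ (\sharp\,\circ^*\dagger)^+\ \dashv$$
where $\tau_1\dots\tau_\ell$ is a path from $p_0$ to $p_h$, each $B_s$ fits $\tau_s$, and all tokens of $B_1$ have colour $0$. No $\dagger$ is inserted into the $B_s$. The tokens $\circ$ and $\dagger$ both have colour $0$. The copy of $\circ$ must have colour $0$, the copy of $[i,j]$ must have colour $j$, and $\dagger$ needs no copy. Call this system $F$.

With $N$ from Lemma 4.2, let $h$ map $\circ$ and $\dagger$ to $ae^N$, the heads $\sharp$ and $\dashv$ to $be^N$, and all other letters to $e^N$. By Lemma 4.1, the blocks of every word in $h(U(F))$ satisfy
$$n_2\ge n_1-2,\qquad n_{i+1}\ge n_i-1\quad(2\le i<k),\qquad n_k=1 .$$

If $n_2=n_1-2$, then all tokens from $B_1$ up to the first $\sharp$-row are copies. As in Lemma 4.3, the path is then a computation ending with zero counters, so $\mathcal M$ halts. Conversely, a halting computation with enough spare tokens gives a solution with $n_2=n_1-2$.

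A word with $n_2=n_1-2$ lies in $L$, because $r_1=n_1-1>n_2$. Every other word of $h(U(F))$ satisfies $r_i\le n_i-1\le n_{i+1}$ for $1\le i<k$ and $r_k=0$, and so lies in $M$. Thus $L$ meets $h(U(F))$ exactly if $\mathcal M$ halts. Lemma 4.2 gives part (2). ∎

## 8. Conclusion and Open Problems

Among clock-free visibly pushdown systems, the length comparison used by Quaas is the only obstacle to verification against one-clock timed automata and MTL, and its presence can be tested. For deterministic one-counter automata there are further obstacles, and no algorithm separates the decidable systems from the undecidable ones.

Lemma 4.2 uses simultaneous events, which the semantics of [16] permits. We do not know whether Theorem 3.1 holds unchanged if only strictly monotonic timed words are admitted. We also leave open whether the deterministic one-counter languages with decidable model checking can be described by a richer family of forbidden patterns. By Theorem 3.7, the occurrence of such patterns would have to be undecidable.
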